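\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathcal{H}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\im}{Im}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rek}[thm]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[A short proof of the limit law for disco matrices]{A Short Proof of the Limit Law for Disco Matrices with Wigner and Palindromic Toeplitz Blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Wigner matrices and palindromic Toeplitz matrices have semi-circular and Gaussian limiting spectra, respectively. Blackwell et al.\ combined the two in a recursive block construction, the disco. They showed that at each fixed depth the limiting spectral distribution is a free convolution of a Gaussian and a semi-circular law, and that this distribution tends to the semi-circular law as the depth grows.

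We give a short proof for independent entries with mean $0$, variance $1$ and uniformly bounded third absolute moments. Each level of the recursion is handled by the same resolvent inequality, which we derive from Taylor's theorem. The proof assumes no limit theorem for random matrices, and it needs no counting of pairings, asymptotic freeness or concentration inequality.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{History}

Random matrices serve as models for the energy levels of nuclei and the zeros of $L$-functions, in part because their spectra depend little on the law of the entries. The first instance of this is Wigner's semi-circular law \cite{Wig}. The spectrum does depend on the pattern in which entries are repeated. Symmetric Toeplitz matrices have a limit that is neither semi-circular nor Gaussian \cite{BDJ,HM}. Bose and Mitra \cite{BM} obtained a Gaussian limit for symmetric circulants, and Massey, Miller and Sinsheimer \cite{MMS} did so for palindromic symmetric Toeplitz (PST) matrices, which are those of the form
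\begin{equation}\label{eq:pst}
A\ =\ (b_{|i-j|})_{1\le i,j\le N},\qquad b_j\ =\ b_{N-1-j}.
\end{equation}

Looking for a matrix counterpart of Rankin--Selberg convolution, Blackwell et al.\ \cite{Bl1,Bl2} introduced the ``disco'' $\left(\begin{smallmatrix}A&B\\B&A\end{smallmatrix}\right)$ of a PST matrix $A$ and a Wigner matrix $B$, together with its iterates. The first paper studies these matrices by counting pairings. The second identifies the limit through free probability. It cuts the larger Wigner blocks into $N\times N$ pieces, and so needs the joint asymptotic freeness of PST matrices, Wigner matrices and non-symmetric matrices with independent entries. For this it relies on \cite{AB,BBGH} and on an extension of their arguments that is not written out.

We keep each Wigner block whole and condition on everything built before it. What remains is a fixed matrix plus a Wigner matrix, which is the setting of Pastur's deformed semi-circular law \cite{P1}. We prove the form of that law which we need, in Lemma \ref{lem:step}. The usual resolvent proofs have three stages: a variance bound, an approximate equation for the mean, and a compactness and uniqueness argument (see \cite[\S2.1]{P2} or \cite[\S4]{DF}). Centering the resolvent trace at its intended limit, rather than at its mean, lets one computation replace all three.

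The tools in that computation are known. Approximate integration by parts for resolvents comes from Khorunzhy, Khoruzhenko and Pastur \cite{KKP}. Multiplying by a conjugated resolvent trace and absorbing a term far from the real axis is Khorunzhy's way of bounding the variance, as presented in \cite[\S2.1]{P2}; He, Knowles and Rosenthal \cite{HKR} use a much finer argument of this kind for local laws. Our treatment of $A$ follows \cite{BM} and the reduction to circulants in \cite{MMS}. The block diagonalization, and the observation behind the limit of large depth, are from \cite{Bl1,Bl2}.

\subsection{New Results}

A \emph{Wigner matrix} is a real symmetric random matrix whose entries on and above the diagonal are independent with mean $0$ and variance $1$.

\begin{defi}
Let $A$ be as in \eqref{eq:pst}, and for $d\ge1$ let $B_d$ be a Wigner matrix of order $2^{d-1}N$. The \emph{$d$-disco} $\D_d$ and its normalization $X_d$ are given by
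\[
\D_0\ =\ A,\qquad
\D_d\ =\ \begin{pmatrix}\D_{d-1}&B_d\\ B_d&\D_{d-1}\end{pmatrix},\qquad
X_d\ =\ \frac{\D_d}{\sqrt{2^dN}}.
\]
\end{defi}

\begin{defi}
The \emph{empirical spectral distribution} (ESD) of a real symmetric matrix with eigenvalues $\lambda_1,\dots,\lambda_n$ is $\frac1n\sum_i\delta_{\lambda_i}$. Its expectation is the \emph{expected empirical spectral distribution} (EESD).
\end{defi}

\noindent\textbf{Assumption 1.} For each $N$, the variables $b_j$ with $0\le j\le (N-1)/2$ and the entries of $B_1,B_2,\dots$ on and above the diagonal are real and jointly independent. Each such variable $x$ satisfies $\E x=0$, $\E x^2=1$ and $\E|x|^3\le K$, where $K$ does not depend on $N$.
\medskip

The following is the main theorem of \cite{Bl2}, where it is stated for the EESD under uniform bounds on moments of every order. We collect the standard facts we use in \S\ref{sec:prelim} and give the proof in \S\ref{sec:proofs}. Appendix \ref{sec:as} treats almost sure convergence.

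\begin{thm}\label{thm:main}
Let $g,s_1,s_2,\dots$ be free, with $g$ standard Gaussian and each $s_i$ standard semi-circular, and let $\mu_d$ be the law of
\[
a_d\ =\ 2^{-d/2}g+\sum_{i=1}^d2^{-i/2}s_i.
\]
Under Assumption 1, for each fixed $d\ge0$ and as $N\to\infty$, the EESD of $X_d$ converges weakly to $\mu_d$, and the ESD converges weakly to $\mu_d$ in probability. As $d\to\infty$, $\mu_d$ converges weakly to the standard semi-circular law $\sigma$.
\end{thm}

\section{Preliminaries}\label{sec:prelim}

\subsection{Stieltjes transforms}

For $n\times n$ matrices we write $\tr=\frac1n\Tr$, and $\|\cdot\|$ is the operator norm. Constants implied by $O(\cdot)$ are absolute. The Stieltjes transforms of a probability measure $\mu$ on $\mathbb R$ and of a real symmetric matrix $H$ are
\[
m_\mu(z)\ =\ \int\frac{\mu(dx)}{x-z},\qquad m_H(z)\ =\ \tr\,(H-z)^{-1}.
\]
We work on $\HH=\{z:\im z\ge2\}$, where
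\[
\|(H-z)^{-1}\|\le\tfrac12,\qquad |m_\mu(z)|\le\tfrac12,\qquad \im m_\mu(z)>0.
\]
If $\nu_N$ and $\nu$ are probability measures and $m_{\nu_N}\to m_\nu$ on a dense subset of $\HH$, then $\nu_N\to\nu$ weakly. This is the continuity theorem \cite[Theorem 2.4.4]{AGZ} combined with Vitali's theorem.

We use the resolvent identity $P^{-1}-Q^{-1}=P^{-1}(Q-P)Q^{-1}$ and the bound
\begin{equation}\label{eq:rank}
|\tr T|\ \le\ \frac{\rank T}{n}\,\|T\|.
\end{equation}
For example, suppose $H$ and $H'$ differ only in one row and the matching column. For $z\in\HH$ their resolvents differ by a matrix of rank at most $2$ and norm at most $1$, so
\begin{equation}\label{eq:row}
|m_H(z)-m_{H'}(z)|\ \le\ 2/n.
\end{equation}

Finally, let $x$ be as in Assumption 1, and let $f:\mathbb R\to\mathbb C$ be smooth with $|f''|\le L$. By Taylor's theorem, $\E[xf(x)]$ is within $KL/2$ of $f'(0)$, and $\E f'(x)$ is within $L$ of $f'(0)$. Since $K\ge1$,
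\begin{equation}\label{eq:ibp}
\E[xf(x)]\ =\ \E f'(x)+O(KL).
\end{equation}

\subsection{Elements of free probability}

Free probability is needed only to describe $\mu_d$. We realize $g,s_1,s_2,\dots$ as free self-adjoint operators affiliated with a von Neumann algebra with trace $\varphi$, so that $\mu_d$ is the spectral distribution of $a_d$.\footnote{In \cite{Bl2}, $\mu_d$ is defined by its moments $\varphi(a_d^k)$. The definitions agree, since Minkowski's inequality gives $\varphi(a_d^{2k})^{1/2k}\le\sqrt{2k}+5$ and so Carleman's condition holds.} We use two standard facts, neither of which involves random matrices.

First, a sum of free semi-circular variables is semi-circular, and the variances add \cite{NS}. Second, if $a$ has an arbitrary law $\mu$ and is free from a standard semi-circular $s$, then the law $\mu\boxplus\sigma$ of $a+s$ satisfies
\begin{equation}\label{eq:free}
w=m_{\mu\boxplus\sigma}(z)\quad\Longrightarrow\quad w=m_\mu(z+w)\qquad(\im z>0);
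\end{equation}
see \cite{Bi}. This restates the additivity of the $R$-transform \cite{BV}, which here reads $m_{\mu\boxplus\sigma}^{-1}(w)=m_\mu^{-1}(w)-w$.

For $d\ge1$, the variable $\sqrt2\,a_d-s_1$ has law $\mu_{d-1}$ and is free from $s_1$. Hence $\sqrt2\,a_d$ has law $\mu_{d-1}\boxplus\sigma$, and
\begin{equation}\label{eq:murec}
m_{\mu_d}(z)\ =\ \sqrt2\;m_{\mu_{d-1}\boxplus\sigma}(\sqrt2\,z).
\end{equation}

\section{Proofs}\label{sec:proofs}

We show by induction on $d$ that, under Assumption 1,
\begin{equation}\label{eq:goal}
\lim_{N\to\infty}\E\,|m_{X_d}(z)-m_{\mu_d}(z)|^2\ =\ 0\qquad\text{for every }z\in\HH.
\end{equation}

\subsection{Convergence of \texorpdfstring{$\D_0$}{D0}}

\begin{lem}\label{lem:base}
Under Assumption 1, \eqref{eq:goal} holds for $d=0$.
\end{lem}

\begin{proof}
Put $n=N-1$. Since $b_j=b_{n-j}$, deleting the last row and column of $X_0$ leaves a symmetric circulant, whose eigenvalues are
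\[
\lambda_k\ =\ \frac1{\sqrt N}\sum_{j=0}^{n-1}b_j\cos\frac{2\pi jk}{n},\qquad 0\le k<n.
\]
Let $h(x)=(x-z)^{-1}-m_{\mu_0}(z)$. This function is continuous, bounded by $1$, and has mean zero under the standard Gaussian law $\mu_0$. By \eqref{eq:row},
\begin{equation}\label{eq:pairs}
\E\,|m_{X_0}(z)-m_{\mu_0}(z)|^2\ =\ \frac1{n^2}\sum_{k,l}\E\big[h(\lambda_k)\overline{h(\lambda_l)}\big]+O(1/N).
\end{equation}
Now $\E[b_jb_{j'}]$ is $1$ if $j'\equiv\pm j\pmod n$ and is $0$ otherwise, so
\[
\E[\lambda_k\lambda_l]\ =\ \frac2n\sum_{j=0}^{n-1}\cos\frac{2\pi jk}{n}\cos\frac{2\pi jl}{n}+O(1/N)\ =\ \mathbf 1_{k\equiv l}+\mathbf 1_{k\equiv-l}+O(1/N).
\]
Discard the $O(n)$ pairs $(k,l)$ for which $n$ divides one of $2k$, $2l$, $k\pm l$. Along any sequence of remaining pairs with $N\to\infty$, the vector $(\lambda_k,\lambda_l)$ has covariance matrix tending to the identity. It is a sum of independent centered vectors whose third absolute moments total $O(K/\sqrt N)$. By Lyapunov's central limit theorem it converges in law to a pair of independent standard Gaussians. Thus $\E[h(\lambda_k)\overline{h(\lambda_l)}]\to0$ along every such sequence, hence uniformly over the remaining pairs, and \eqref{eq:pairs} tends to $0$.
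\end{proof}

\subsection{Adding a Wigner matrix}

The next lemma says that a number $w$ which nearly solves $w=m_M(z+w)$ is close to $m_{M+W}(z)$. It places no condition on the norm or the eigenvectors of $M$.

\begin{lem}\label{lem:step}
Let $M$ be a deterministic real symmetric $n\times n$ matrix. Let $W=B/\sqrt n$, where $B$ is an $n\times n$ Wigner matrix whose entries have third absolute moments at most $K$. If $z\in\HH$, $\im w\ge0$ and $|w|\le\frac12$, then
\[
\E\,|m_{M+W}(z)-w|^2\ \le\ 2\,|m_M(z+w)-w|^2+O(K/\sqrt n).
\]
\end{lem}

\begin{proof}
Set
\[
G=(M+W-z)^{-1},\quad R=(M-z-w)^{-1},\quad \Delta=\tr G-w,\quad \delta=\tr R-w.
\]
Then $R$ is deterministic, $\|G\|,\|R\|\le\frac12$ and $|\Delta|\le1$. Take the trace of the resolvent identity $R-G=R(W+w)G$ and substitute $w=\tr G-\Delta$ on the right. This gives
\[
\Delta\ =\ \delta+\Delta\tr(RG)-Z,\qquad\text{where}\quad Z\ =\ \tr(RWG)+\tr(G)\tr(RG).
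\]
Multiply by $\overline\Delta$ and take expectations. Since $|\tr(RG)|\le\frac14$ and $|\delta\overline\Delta|\le|\delta|^2+\frac14|\Delta|^2$, we get
\[
\tfrac12\,\E|\Delta|^2\ \le\ |\delta|^2+\big|\E[\overline\Delta Z]\big|.
\]
It remains to show that $\E[\overline\Delta Z]=O(K/\sqrt n)$.

Write $B=\sum_\alpha x_\alpha S_\alpha$. Here $\alpha=(i,j)$ runs over $i\le j$, and $S_\alpha$ has ones in positions $(i,j)$ and $(j,i)$ and zeros elsewhere. Each $S_\alpha$ has norm $1$ and rank at most $2$. With $\partial_\alpha=\partial/\partial x_\alpha$,
\[
\partial_\alpha G\ =\ -n^{-1/2}\,GS_\alpha G,\qquad \partial_\alpha^2G\ =\ 2n^{-1}\,GS_\alpha GS_\alpha G.
\]
By \eqref{eq:rank}, $\tr(RS_\alpha G)=O(n^{-1})$, and for $k=1,2$ both $\partial_\alpha^k\tr(RS_\alpha G)$ and $\partial_\alpha^k\Delta$ are $O(n^{-1-k/2})$. So $f_\alpha=\overline\Delta\,\tr(RS_\alpha G)$ satisfies, for all values of the entries,
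\[
\partial_\alpha f_\alpha\ =\ -n^{-1/2}\,\overline\Delta\,\tr(RS_\alpha GS_\alpha G)+O(n^{-5/2}),\qquad \partial_\alpha^2f_\alpha\ =\ O(n^{-2}).
\]
Apply \eqref{eq:ibp} to each $x_\alpha$, with the other entries held fixed. There are at most $n^2$ indices $\alpha$, so
\begin{align}
\E\big[\overline\Delta\,\tr(RWG)\big]\ &=\ \frac1{\sqrt n}\sum_\alpha\E[x_\alpha f_\alpha]\notag\\
&=\ -\frac1n\sum_\alpha\E\big[\overline\Delta\,\tr(RS_\alpha GS_\alpha G)\big]+O(K/\sqrt n).\label{eq:sum}
\end{align}
The matrix $\sum_\alpha S_\alpha GS_\alpha$ has every diagonal entry equal to $\Tr G$, and has $(i,j)$ entry $G_{ji}$ for $i\ne j$. That is,
\[
\frac1n\sum_\alpha S_\alpha GS_\alpha\ =\ \tr(G)\,I+\frac1n\big(G^{\top}-\diag G\big),
\]
and the last term has norm at most $1/n$. Hence \eqref{eq:sum} equals $-\E[\overline\Delta\,\tr(G)\tr(RG)]+O(K/\sqrt n)$, as required.
\end{proof}

\subsection{Convergence of \texorpdfstring{$\D_d$}{Dd}}\label{subsec:main}

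\begin{proof}[Proof of Theorem \ref{thm:main}]
Lemma \ref{lem:base} starts the induction. Let $d\ge1$, assume \eqref{eq:goal} for $d-1$, and fix $z\in\HH$. Put
\[
n=2^{d-1}N,\qquad W=B_d/\sqrt n,\qquad \zeta=\sqrt2\,z,\qquad w=m_{\mu_{d-1}\boxplus\sigma}(\zeta).
\]
On vectors of the form $(v,\pm v)$, the matrix $X_d$ acts as $(X_{d-1}\pm W)/\sqrt2$. Together with \eqref{eq:murec}, this gives
\begin{equation}\label{eq:split}
m_{X_d}(z)-m_{\mu_d}(z)\ =\ \frac1{\sqrt2}\sum_\pm\big(m_{X_{d-1}\pm W}(\zeta)-w\big).
\end{equation}
Each of $B_d$ and $-B_d$ is a Wigner matrix independent of $X_{d-1}$. We may therefore condition on $X_{d-1}$ and apply Lemma \ref{lem:step} to each term, with $M=X_{d-1}$. Since $w=m_{\mu_{d-1}}(\zeta+w)$ by \eqref{eq:free}, the result is
\[
\E\,|m_{X_d}(z)-m_{\mu_d}(z)|^2\ \le\ 4\,\E\,|m_{X_{d-1}}(\zeta+w)-m_{\mu_{d-1}}(\zeta+w)|^2+O(K/\sqrt N).
\]
The point $\zeta+w$ lies in $\HH$ and does not depend on $N$, so the right side tends to $0$. This proves \eqref{eq:goal} for all $d$.

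The EESD of $X_d$ has Stieltjes transform $\E\,m_{X_d}$, so it converges weakly to $\mu_d$ by \eqref{eq:goal} and the continuity theorem. Also by \eqref{eq:goal}, every subsequence has a further subsequence along which $m_{X_d}\to m_{\mu_d}$ almost surely on a countable dense subset of $\HH$. Hence the ESD converges weakly to $\mu_d$ in probability.

Finally, for $d\ge1$ we have $a_d=2^{-d/2}g+\sqrt{1-2^{-d}}\,s$ for some standard semi-circular $s$. By the resolvent identity and Cauchy--Schwarz, for $z\in\HH$,
\[
|m_{\mu_d}(z)-m_\sigma(z)|\ \le\ \tfrac14\,\varphi\big((a_d-s)^2\big)^{1/2}\ \le\ \tfrac14\big(2^{-d/2}+2^{-d}\big).
\]
Thus $\mu_d\to\sigma$ weakly as $d\to\infty$.
\end{proof}

\begin{rek}
The pattern of $A$ enters only in Lemma \ref{lem:base}. The conclusions for fixed $d$ therefore hold for any real symmetric $A$ that is independent of the $B_k$ and whose normalized ESD converges in probability to a non-random law $\nu$. One replaces $g$ by a variable of law $\nu$.
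\end{rek}

\section{Future Work}

Two questions from \cite{Bl2} lie outside this argument. One concerns the gaps between adjacent eigenvalues, which would require control of the resolvent near the real axis. The other is a conjectured comparison of moments for the disco of two arbitrary ensembles. Lemma \ref{lem:step} allows any diagonal block, but it relies on the independence of the entries of the off-diagonal block. It would be interesting to find a substitute when that block is also patterned.

\appendix

\section{Almost Sure Convergence}\label{sec:as}

It is remarked in \cite{Bl2} that the convergence is almost sure when the entries have uniformly bounded moments of every order. For $d=0$ this is a known result, quoted there from \cite[Chapter 2]{Bo}; see also \cite[Theorem 1.5]{MMS} for identically distributed entries. The following corollary passes from $d=0$ to every $d$. It is not used in the proof of Theorem \ref{thm:main}.

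\begin{cor}
Suppose Assumption 1 holds, all the matrices are defined on one probability space, and the ESD of $A/\sqrt N$ converges weakly to $\mu_0$ almost surely. Then for each fixed $d$ the ESD of $X_d$ converges weakly to $\mu_d$ almost surely.
\end{cor}

\begin{proof}
We use McDiarmid's inequality \cite{McD}. It states that if a real function of $n$ independent random vectors changes by at most $c$ when one of them is changed, then it deviates from its mean by more than $t$ with probability at most $2e^{-2t^2/(nc^2)}$.

We induct on $d$, in the notation of \S\ref{subsec:main}. Fix a sign, and let $u=m_{X_{d-1}\pm W}(\zeta)$ and $u'=\E[u\mid X_{d-1}]$. Given $X_{d-1}$, the variable $u$ is a function of the $n$ independent rows of the upper triangle of $B_d$. By \eqref{eq:row} we may take $c=2/n$ for its real and imaginary parts, so
\[
\mathbb P(|u-u'|>t)\ \le\ 4e^{-nt^2/4}.
\]
By Borel--Cantelli, $u-u'\to0$ almost surely. Lemma \ref{lem:step} and \eqref{eq:free} give
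\[
|u'-w|^2\ \le\ 2\,|m_{X_{d-1}}(\zeta+w)-m_{\mu_{d-1}}(\zeta+w)|^2+O(K/\sqrt N),
\]
which tends to $0$ almost surely by the induction hypothesis. By \eqref{eq:split}, $m_{X_d}(z)\to m_{\mu_d}(z)$ almost surely. Letting $z$ range over a countable dense subset of $\HH$ completes the proof.
\end{proof}

\end{document}
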